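# Tuning the Energy of a Metropolis Search by Simulated Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many evaluations are lost by not knowing which energy function, in a given finite family, suits a Metropolis search. The mutation kernel is any reversible kernel on a finite set. The benchmark is the mean hitting time of the best energy, from the worst starting point. An evolutionary algorithm acting on a population of energies matches this benchmark up to a factor that is polynomial in three quantities: the total sensitivity of the family, the logarithm of its cardinality, and a bound on the benchmark energy and on the entropy of the search space. For every family, a factor proportional to the total sensitivity is necessary in the worst case. In particular, for costs with $b$ binary digits, one algorithm matches all temperatures and all monotone rescalings of bounded range, with overhead polynomial in $b$ and in that bound, up to logarithmic factors. Only evaluations are counted in the general theorem.

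## 1. Introduction

A Metropolis search needs an energy, and the cost function is only one candidate. One may change the temperature, rescale the cost, or combine it with penalties, and the running time can vary exponentially with these choices.

François [4] studied evolutionary algorithms in which mutation and selection form one operator, and proved that they concentrate on the minimum as the temperature vanishes. He observed that the energy governing a search need not resemble the cost. He also noted that performance depends on the temperature and on the rescaling, and that comparing algorithms calls for a spectral study. In [5] he compared such algorithms with annealing through their critical heights. We take up the underlying question, at positive temperature and in large search spaces: *what does it cost not to know the right parameters?*

Our procedure applies selection to the parameters themselves.

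- The population consists of all candidate energies.
- One trial solution performs a Metropolis run, driven by a compromise between the members of the population.
- A member that asks for much more weight than the compromise grants loses half of its influence.
- Every other member is charged for the share of the run spent on its behalf. It is eliminated when the charge is so large that the target should have been found.

The answer is governed by one number $\sigma$, the total sensitivity of the family $H$ of candidates. Roughly, $\sigma$ counts how many Gibbs distributions of the family can be made nearly disjoint by a choice of reference measure. Let the mutation kernel be reversible. Let $T$ be the mean hitting time of the target under one candidate, from the worst starting point. Let $L$ bound both this candidate's energy and the logarithm of the inverse stationary probability of the starting point. Up to logarithmic factors,

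$$\sigma^2L^2\,(1+\log|H|)\;T$$

evaluations suffice (Theorem 3.2). For every family, about $\sigma T$ evaluations are sometimes necessary (Theorem 3.3). So when $L$ and $\log|H|$ are polynomial, tuning has polynomial overhead if and only if $\sigma$ is polynomial. The upper bound is linear in $T$, so an exponential running time then keeps its exponent.

We apply this to all monotone rescalings of a cost (Theorem 4.1). With a polynomial loss, we also apply it to cooling schedules that stay warm (Theorem 4.2). Proposition 4.3 shows that both reversibility and the worst starting point are needed in the benchmark.

Earlier work follows two lines. Universal search [11] and general configuration procedures with guarantees [9, 17] run the candidates separately, and pay in proportion to their number. Faster configuration is known when performance is nearly unimodal in a single parameter [6]. The number of instances needed to learn a cooling schedule is studied in [1].

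The second line comes from statistical mechanics. Spectral estimates for annealing appear in [8], and rescalings of the energy are analyzed in [2]. Broad ensembles cover many temperatures at once [7, 13, 15, 16]. The closest work is that of Hesselbo and Stinchcombe [7], whose $1/k$ ensemble dominates every monotone ensemble up to a logarithmic factor. That ensemble depends on the unknown density of states, and [7] proves no bound on the time needed to learn it. To our knowledge, no guarantee of the present kind has been published for general families.

Several ingredients are borrowed. The number $\sigma$ is a worst-case Shtarkov sum [14], called total sensitivity by Langberg and Schulman [10]. A related coefficient controls exploration in reinforcement learning [18]. Our reduction of excessive influences adapts the reweighting argument of [3], and elimination by constant fractions follows the halving principle [12]. The counters of Algorithm 2 are those of Wang and Landau [16].

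## 2. The Markov chain setting

Let $E$ be finite, and let $P$ be a Markov kernel on $E$, reversible with respect to a positive probability $m$. An algorithm starts with one solution $x_0$. A *mutation* of a solution $x$ already generated returns a sample from $P(x,\cdot)$, which is then evaluated. Given a target $A\subset E\setminus\{x_0\}$, we denote by $\tau$ the number of mutations made until a point of $A$ is returned. Our algorithms do not use $A$, so the results apply to every level set of the cost.

A *weight* is a positive function $w=e^{-W}$ on $E$, and $W$ is its energy. The $w$-chain mutates its current state $x$ into $y$, and moves to $y$ with probability $\min\{1,w(y)/w(x)\}$. Let $Q_w$ be its transition matrix on $E\setminus A$, killed at time $\tau$. The Dirichlet form of $I-Q_w$ in $\ell^2(mw)$ is

$$D_w(h)=\frac12\sum_{x,y\notin A}m(x)P(x,y)\min\{w(x),w(y)\}\,(h(x)-h(y))^2+\sum_{x\notin A}m(x)w(x)P(x,A)h(x)^2. \tag{2.1}$$

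It is nondecreasing in $w$. We set

$$\lambda(w)=\min_{h\ne0}\frac{D_w(h)}{\sum_{x\notin A}m(x)w(x)h(x)^2},\qquad T(w)=\max_{x\notin A}\mathrm E_x\tau, \tag{2.2}$$

where the expectation refers to the $w$-chain. The spectral radius of $(I-Q_w)^{-1}$ is at most its largest row sum, so $1/\lambda(w)\le T(w)$. Our upper bounds use the smaller quantity $1/\lambda(w)$. If $\log(w'/w)$ has oscillation at most $c$ outside $A$, then $\lambda(w')\ge e^{-c}\lambda(w)$.

Let $H$ be a finite family of weights, normalized by $w(x_0)=1$. Evaluating a solution reveals the values of all members of $H$ at that solution. This is the case when the energies are known functions of the cost or of several criteria. Write $\langle g,w\rangle=\sum_y g(y)w(y)$, and define

$$\sigma_L(H)=\sup_g\sum_y g(y)\max_{w\in H(g)}\frac{w(y)}{\langle g,w\rangle}. \tag{2.3}$$

Here $g$ ranges over nonzero nonnegative measures on $E$. The set $H(g)$ consists of those $w\in H$ with $|\log w|\le L$ on the support of $g$, and an empty maximum is zero. The *total sensitivity* is $\sigma(H)=\sigma_\infty(H)$. It does not depend on the normalization of the weights, and $1\le\sigma_L(H)\le\sigma(H)\le|H|$.

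**Proposition 2.1.** *The following bounds hold, whatever the cardinality of $H$.*

1. *If all weights are nonincreasing functions of one cost $f$, then $\sigma_L(H)\le1+2L$.*
2. *If the energies lie in a vector space of dimension $d$, then $\sigma_L(H)\le e^2(2L+1)^d$.*
3. *If the weights lie in a vector space of dimension $k$, then $\sigma(H)\le k$.*

*Proof.* We may assume that $g$ is a probability.

For item 1, list its support $y_1,y_2,\dots$ by increasing cost, and put $G_i=g(y_1)+\dots+g(y_i)$. For $w\in H(g)$ we have $\langle g,w\rangle\ge w(y_i)\max\{G_i,e^{-2L}\}$. The sum in (2.3) is thus at most $\int_0^1du/\max\{u,e^{-2L}\}=1+2L$. This is the computation behind [7].

For item 2, use the supremum norm on the support of $g$. By comparing volumes, a maximal $1$-separated set of energies of $H(g)$ has at most $(2L+1)^d$ elements. If the energies of $w$ and $v$ are within distance $1$, then $w/\langle g,w\rangle\le e^2v/\langle g,v\rangle$. Summing over the separated set gives the bound.

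For item 3, we argue as in [10]. Take an Auerbach basis $(e_i)$ of the span of $H$ in $\ell^1(g)$, that is, a basis of unit vectors whose coordinate functionals have norm one. Then $w/\langle g,w\rangle\le\sum_i|e_i|$ on the support of $g$. ■

Item 2 covers a temperature together with $d-1$ penalty coefficients, with no condition on the scales of the criteria. Item 3 covers mixtures of $k$ Gibbs weights, and arbitrary tables indexed by $k$ classes of solutions.

We shall use (2.3) with the roles of points and weights exchanged.

**Lemma 2.2.** *Let $w_1,\dots,w_k\in H$ and $y_1,\dots,y_k\in E$ satisfy $|\log w_j(y_i)|\le L$ for all $i,j$. For all $a_1,\dots,a_k>0$,*

$$\sum_{i=1}^k\frac{a_iw_i(y_i)}{\sum_ja_jw_j(y_i)}\le\sigma_L(H). \tag{2.4}$$

*Proof.* Let $\phi_i$ be the $i$th denominator. The matrix $(a_jw_j(y_i)/\phi_i)_{i,j}$ is positive and stochastic, so it has a positive stationary distribution $\rho$. Put $g=\sum_i(\rho_i/\phi_i)\delta_{y_i}$. Stationarity gives $\langle g,w_j\rangle=\rho_j/a_j$. Choosing $w_i$ for the $i$th atom in (2.3) gives the left side of (2.4). ■

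The algorithm has three integer parameters $L\ge1$, $S\ge2$ and $t\ge1$. They are removed in the comments of Section 3. The population $U$ is initially equal to $H$.

**Algorithm 1.**

1. Begin a generation. Set $n=|U|$, and give every $w\in U$ the influence $a_w=1$ and the charge $z_w=0$.
2. Define a weight $\psi$ by
$$\sum_{w\in U}\min\Bigl\{1,\frac{a_ww(y)}{\psi(y)}\Bigr\}=\frac nS,\qquad y\in E. \tag{2.5}$$
Run the $\psi$-chain from $x_0$ for $t$ mutations. Let $X_0,\dots,X_{t-1}$ be the states that were mutated. Let $F$ consist of $x_0$ and the $t$ mutants, accepted or not.
3. To each $w\in U$, apply the first rule that fits.
   - (a) If $|\log w(y)|>L$ for some $y\in F$, remove $w$ from $U$.
   - (b) If $a_ww(y)>\psi(y)$ for some $y\in F$, halve $a_w$.
   - (c) Add $t^{-1}\sum_{s<t}a_ww(X_s)/\psi(X_s)$ to $z_w$, and remove $w$ if $z_w\ge L$.
4. If $|U|>3n/4$, return to item 2. Otherwise return to item 1, or stop if $U$ is empty.

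Equation (2.5) has a unique solution because $|U|>n/S$. It only has to be solved at generated points. Within a generation, $U$ shrinks and the influences decrease, so $\psi$ decreases pointwise from one run to the next. The truncation at $1$ prevents a small minority of weights from drawing the run into a region that matters only to them.

## 3. The price of tuning

A run driven by one weight also tests every weight that it dominates along the way. The following lemma makes this precise. It is proved in the Appendix.

**Lemma 3.1.** *Let $w,\psi$ be weights and $a>0$. Run the $\psi$-chain from $x_0$ for $t$ mutations, with $X_s$ and $F$ as above. Set*

$$\Omega=\sum_{s<t}\frac{aw(X_s)}{\psi(X_s)} \tag{3.6}$$

*if $F\cap A=\emptyset$ and $aw\le\psi$ on $F$, and set $\Omega=0$ otherwise.*

1. *If $L\ge1$, $w(x_0)=1$, $w\le e^L$ and $m(x_0)\ge e^{-L}$, then $\mathrm E\,e^{\lambda(w)\Omega/2}\le e^{2L}$.*
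2. *If $\operatorname{cap}(w)=\min\{D_w(h):h(x_0)=1\}$ is positive, then $\mathrm E\,\Omega\le\langle m,w\rangle/\operatorname{cap}(w)$.*

**Theorem 3.2. (Upper bound).** *Assume that $m(x_0)\ge e^{-L}$. Let $w^*\in H$ satisfy $|\log w^*|\le L$ on $E$ and $\lambda(w^*)>0$. Put $K=1+\log|H|$, let $0<\delta<1$, and take*

$$S\ge64\,\sigma_L(H),\qquad t\ge\frac{28LS+2\log(4K/\delta)}{\lambda(w^*)}. \tag{3.7}$$

*Then Algorithm 1 stops after at most $28LSKt$ mutations. With probability at least $1-\delta$, it has generated a point of $A$.*

*Proof.* The first two steps are deterministic.

*Step 1: few influences are reduced.* At the beginning of a run, let $B=\{w\in U:a_w<1\}$. We claim that $|B|\le n/4$, and we may assume that $B$ is not empty.

For $w\in B$, let $y_w$ be a point that caused the last halving of $a_w$. Since $\psi$ has not increased, $2a_ww(y_w)>\psi(y_w)$. Hence (2.5) gives

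$$\sum_{v\in U}\min\Bigl\{1,\frac{a_vv(y_w)}{2a_ww(y_w)}\Bigr\}\le\frac nS. \tag{3.8}$$

The term $v=w$ equals $1/2$, so $p=S/(4n)$ is at most $1/2$. Form a random set $B'$ by keeping each element of $B$ independently with probability $p$.

Given $w\in B'$, the terms of (3.8) with $v\in B'\setminus\{w\}$ have a sum of mean at most $1/4$. This sum is at most $1/2$ with probability at least $1/2$. In that case none of these terms is truncated, and

$$\frac{a_ww(y_w)}{\sum_{v\in B'}a_vv(y_w)}\ge\frac12.$$

By rule (a), every member of $U$ has energy bounded by $L$ at all points generated so far. Lemma 2.2 therefore applies to $B'$. Taking expectations gives $p|B|/4\le\sigma_L(H)$, that is, $|B|\le16\sigma_L(H)n/S\le n/4$.

*Step 2: generations are short.* Consider a run that does not end its generation. More than $3n/4$ weights survive it. By Step 1, more than $n/2$ of these had influence $1$ during the run. They are at least $e^{-L}$ on $F$, so (2.5) forces $\psi>e^{-L}$ on $F$. Rule (b) can thus apply to $w$ only if $a_w>e^{-2L}$. Each influence is consequently halved at most $1+2L/\log2\le4L$ times in such runs.

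Define the share of $w$ in a run as

$$\frac1t\sum_{s<t}\min\Bigl\{1,\frac{a_ww(X_s)}{\psi(X_s)}\Bigr\}\le1.$$

By (2.5), the shares in each run add up to $n/S$. Now add the shares of a fixed $w$ over the runs that do not end the generation. Runs in which it is halved contribute at most $4L$. The run in which it is removed contributes at most $1$. The other runs contribute less than $L$, since there the share is the increase of $z_w$. The total is at most $6L$.

A generation therefore has at most $6LS+1\le7LS$ runs. Each generation multiplies $|U|$ by at most $3/4$, so there are at most $4K$ generations. This proves the bound on the number of mutations.

*Step 3: a good weight survives until the target is found.* Suppose that the algorithm stops without generating a point of $A$. Rule (a) never applies to $w^*$, so its charge reached $L$ in some generation.

Attach to each run the variable $\Omega$ of Lemma 3.1, with $w=w^*$ and $a=a_{w^*}$. Set $\Omega=0$ for runs that do not take place or that follow the removal of $w^*$. In the generation where $w^*$ was removed, these variables add up to at least $Lt$.

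Fix the index of a generation. Applying Lemma 3.1 conditionally to each of its at most $7LS$ runs, and then Markov's inequality, gives

$$\mathrm P\Bigl(\sum\Omega\ge Lt\Bigr)\le\exp\Bigl(14L^2S-\frac{\lambda(w^*)Lt}{2}\Bigr)\le\frac{\delta}{4K}. \tag{3.9}$$

A union bound over the generations completes the proof. ■

The converse holds for each family separately. It applies to all algorithms that produce solutions by mutation, whatever their memory, population size or selection rule.

**Theorem 3.3. (Lower bound).** *Let $H$ be a finite family of positive functions on a finite set $Y$, and let $T_0$ be sufficiently large. Consider any algorithm that may know $Y$, $H$ and $T_0$, and that observes a value $f(x)\in Y$ at each generated point. There exist a problem with $m(x_0)\ge1/(3|Y|)$, a map $f:E\to Y$ and a member $w\in H$ such that $T(w\circ f)\le T_0$, while the algorithm has*

$$\mathrm E\,\tau\ge\sigma(H)\,T_0/3. \tag{3.10}$$

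*Proof.* By continuity, there is a positive probability $g$ on $Y$ such that the numbers

$$s(y)=g(y)\max_{w\in H}\frac{w(y)}{\langle g,w\rangle}$$

have a sum $\sigma'\ge0.9\,\sigma(H)$. Let $w_y$ attain the maximum at $y$, and put $\gamma=1/(0.9\,T_0)$. Take $E=Y\cup\{*\}$ and $A=\{*\}$. Let $f$ be the identity on $Y$, with $f(*)$ arbitrary, and let $x_0$ maximize $g$.

We define one problem for each $y\in Y$. Put $p=\gamma/s(y)$, which is at most $1/2$ for large $T_0$. For $z\in Y$ and $x\in Y\setminus\{y\}$, set

$$P(x,z)=g(z),\qquad P(y,z)=(1-p)g(z),\qquad P(y,*)=p,\qquad P(*,y)=1.$$

This kernel is reversible for the measure equal to $g$ on $Y\setminus\{y\}$, to $g(y)/(1-p)$ at $y$, and to $pg(y)/(1-p)$ at $*$. The total mass is at most $3$, which gives the bound on $m(x_0)$.

When $p=0$, the $w_y$-chain on $Y$ is irreducible and has stationary probability $s(y)$ at $y$. Its mean return time to $y$ is therefore $1/s(y)$. When $p>0$, the chain has the same dynamics, except that it is killed with probability $p$ at each visit to $y$. Hence

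$$T(w_y\circ f)=\frac1{p\,s(y)}+O(1)=0.9\,T_0+O(1)\le T_0.$$

Now choose $y$ with probability $s(y)/\sigma'$. Until the target appears, every mutation returns a sample from $g$. The algorithm can thus be coupled with its run on the problem with $p=0$. Let $N_y$ count the mutations applied to $y$ among the first $N$ of that run. Then

$$\mathrm P(\tau\le N)\le\sum_y\frac{s(y)}{\sigma'}\,\frac{\gamma}{s(y)}\,\mathrm EN_y\le\frac{\gamma N}{\sigma'}.$$

Summing over $N$ gives $\mathrm E\tau\ge\sigma'/(2\gamma)\ge\sigma(H)T_0/3$. The same bound holds for at least one value of $y$. ■

### Comments

Take $\delta=1/4$ and the smallest parameters allowed by (3.7). With $\sigma=\sigma_L(H)$, the number of mutations is

$$M=O\Bigl(\frac{\sigma LK\,(\sigma L+\log K)}{\lambda(w^*)}\Bigr). \tag{3.11}$$

Independent repetitions give $\mathrm E\tau=O(M)$.

The problems of Theorem 3.3 satisfy the hypotheses of Theorem 3.2 once $L$ exceeds $\log(3|Y|)$ and the oscillations of the energies. For such $L$, and for algorithms that are told $T_0$, the optimal worst-case ratio $\mathrm E\tau/T_0$ thus lies between $\sigma/3$ and $O(\sigma LK(\sigma L+\log K))$, with $\sigma=\sigma(H)$.

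The parameters need not be known. At stage $j=1,2,\dots$, run Algorithm 1 for every triple $(L,S,t)$ of powers of two not exceeding $2^j$, with $S\ge2$. Interrupt each trial after $2^j$ mutations. Let $M$ be as in (3.11), with $\sigma_{2L}$ in place of $\sigma_L$. Every stage with $2^j$ above a constant multiple of $M$ succeeds with probability at least $3/4$, so $\mathrm E\tau=O(M\log^3M)$. We call this device *doubling*.

Theorem 3.3 also separates one criterion from two. Let $Y=\{(i,k-i):1\le i\le k\}$. Let $w_i(y)=1$ if $y\le(i,k-i)$ coordinatewise, and $w_i(y)=1/k$ otherwise. These weights are nonincreasing in both criteria, and their energies have oscillation $\log k$. The uniform measure gives $\sigma(H)\ge k/2$. Tuning a monotone function of two criteria can therefore cost exponentially in the energy range, whereas $\sigma_L\le1+2L$ for one criterion.

## 4. Rescalings and cooling schedules

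Algorithm 1 handles every member of $H$, so its internal computation may be large. For monotone rescalings this can be avoided. Suppose that the cost $f$ takes values in $\{0,\dots,2^b-1\}$. We maintain a partition of this set into dyadic intervals, called cells, starting with a single cell.

**Algorithm 2.** Perform $2Lb+1$ phases of the following form.

1. Give every cell $c$ a counter $n_c=0$.
2. Run the $\psi$-chain from $x_0$ for $t$ mutations, where $\psi(x)=e^{-n_c}$ for $f(x)\in c$. Increase by one the counter of a most visited cell. Repeat until some counter equals $2L+1$.
3. Bisect every cell, other than a singleton, whose counter is positive and exceeds the counters of all cells of lower cost.

**Theorem 4.1. (All monotone rescalings).** *Let $\varphi$ be nondecreasing, and put $W=\varphi\circ f-\varphi(f(x_0))$ and $\lambda=\lambda(e^{-W})>0$. Let $L\ge1$ be an integer with $|W|\le L$ and $m(x_0)\ge e^{-L}$. The following algorithms know none of $\varphi$, $L$, $\lambda$ and $J$.*

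1. *If $f$ takes values in $\{0,\dots,2^b-1\}$, Algorithm 2 with doubling has*
$$\mathrm E\tau\le\lambda^{-1}\operatorname{poly}(L,b,\log\lambda^{-1}).$$
*Its expected number of arithmetic operations obeys a bound of the same form.*
2. *If $f$ is real valued and $|W(x)-W(y)|\le J$ whenever $P(x,y)>0$, an algorithm that only compares costs has*
$$\mathrm E\tau\le e^J\lambda^{-1}\operatorname{poly}(L,\log\lambda^{-1}).$$

*Proof.* By doubling, it suffices to obtain success probability $3/4$ for suitable $L$ and $t$.

*Item 1.* Round $W$ down to integers, and extend it to a nondecreasing function from all $2^b$ cost values to $\{-L,\dots,L\}$. This divides $\lambda$ by at most $e$. Call a dyadic interval *mixed* if $W$ is not constant on it. There are at most $2L$ jumps, hence at most $2Lb$ mixed intervals.

Each phase bisects at most $2L+1$ cells. So every run uses at most $q=7L^2b$ cells, and there are $O(L^4b^2)$ runs in all. At the start of a run, put

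$$R=\max_c\,(n_c-\min_cW).$$

Then $e^{-R}e^{-W}\le\psi$ everywhere. Apply Lemma 3.1 with $w=e^{-W}$ and $a=e^{-R}$. For a suitable $t=O(q(L+\log b)/\lambda)$, a union bound shows that, with probability at least $3/4$, all runs have $\Omega<t/(eq)$. Suppose that this holds and that no point of $A$ is generated.

At the end of a phase, let $c^*$ be the cell of lowest cost that attains $R$. Some counter equals $2L+1$, so $R\ge L+1$ and $n_{c^*}\ge1$. Since $W$ is nondecreasing, $n_{c^*}$ exceeds the counters of all cells of lower cost.

Consider the run after which $n_{c^*}$ was last increased. It spent at least $t/q$ steps in $c^*$. If $W$ were constant on $c^*$, we would have $aw/\psi\ge e^{-1}$ there, because $R$ does not decrease during a phase. This would give $\Omega\ge t/(eq)$. Hence $c^*$ is mixed, and it is bisected. Each of the $2Lb+1$ phases thus bisects a different mixed interval, which is impossible.

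Finally, a step only requires locating a cost among $q$ cells and computing an acceptance probability.

*Item 2.* We may assume $J\le2L$. We use $2L+1$ phases. At the start of a phase, let $G$ be the set of all points generated so far, including $x_0$. Consider all energies with values in $\{-L,\dots,L\}$ that vanish at $x_0$ and are nondecreasing functions of the rank $|\{z\in G:f(z)\le f(y)\}|$ of $y$. Their weights form a family $H_G$ that can be evaluated by comparisons. It satisfies

$$|H_G|\le(|G|+2)^{2L},\qquad\sigma_L(H_G)\le1+2L.$$

The phase runs Algorithm 1 on $H_G$ with $S=64(1+2L)$.

For the analysis, enlarge the target to

$$A'=A\cup\{y:W(y)\ge\max_GW+1\}\cup\{y:W(y)\le\min_GW-1\}.$$

By (2.1), this does not decrease $\lambda$. Define $\widehat W(y)=\lfloor W(z)\rfloor$, where $z$ is a costliest point of $G$ with $f(z)\le f(y)$, or a cheapest point of $G$ if there is none. Then $e^{-\widehat W}\in H_G$.

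The set $G$ is connected by mutations, so consecutive values of $W$ on $G$ differ by at most $J$. Hence $-1\le W-\widehat W\le J+2$ outside $A'$. Relative to $A'$, the weight $e^{-\widehat W}$ therefore has eigenvalue at least $e^{-J-3}\lambda$.

By the deterministic part of Theorem 3.2, the total number $M$ of mutations satisfies $M=O(L^4t\log(M+3))$. So $M\le t\operatorname{poly}(L,\log t)$. Condition (3.7), with $\delta=1/(8L+4)$, then holds in every phase for some $t=e^J\lambda^{-1}\operatorname{poly}(L,\log\lambda^{-1})$.

With probability at least $3/4$, every phase generates a point of its set $A'$. If that point is not in $A$, the oscillation of $W$ on $G$ grows by at least $1$. This can happen at most $2L$ times. ■

We next let the energy vary in time. Assume that one can also draw a solution from $m$, at the cost of one mutation. An annealing run with schedule $w_1,\dots,w_r$ draws its initial state from $m$, and then makes one step of the $w_s$-chain for $s=1,\dots,r$. It ends when it generates a point of $A$, and it may be abandoned at any stopping time. Let $\mu_s(x)$ be the probability that step $s$ takes place and starts from $x$. For $C\ge1$, the run is *$C$-warm* if

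$$\mu_s(x)\le C\,\frac{m(x)w_s(x)}{\langle m,w_s\rangle}\qquad\text{for all }s,x. \tag{4.12}$$

No spectral condition is imposed, so deep traps are allowed.

**Theorem 4.2. (Warm schedules).** *Let $L\ge1$ be an integer with $|\log w|\le L$ for all $w\in H$. Suppose that some $C$-warm annealing run, with a schedule of length $r$ in $H$, reaches $A$ with probability at least $1/2$. Then an algorithm that is given $r$, $C$, $L$ and $\sigma(H)$, but not the schedule, reaches $A$ with probability at least $3/4$ within $\operatorname{poly}(r,C,L,\sigma(H),\log|H|)$ mutations.*

*Proof.* Add a starting state $o$. For $x,y\in E$, put

$$P'(o,x)=m(x),\qquad P'(x,o)=\tfrac12,\qquad P'(x,y)=\tfrac12P(x,y).$$

This kernel can be simulated, and it is reversible for $m'=\frac13\delta_o+\frac23m$. Extend the members of $H$ by zero at $o$. Let $H'$ consist of the weights

$$u=1+\sum_{s=1}^re^{k_s}v_s,\qquad v_s\in H,\quad k_s\in\{-L,\dots,L\}.$$

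Their energies are bounded by $L'=\lceil2L+\log(2r)\rceil$, and $K'=1+\log|H'|$ is at most $1+r\log((2L+1)|H|)$. A ratio of sums is at most the largest ratio of corresponding terms, so $\sigma(H')\le\sigma(H)+1$.

Choose $v_s=w_s$ and $k_s=\lceil-\log\langle m,w_s\rangle\rceil$. The resulting $u$ has $\langle m',u\rangle\le3(r+1)$. Let $h(o)=1$, and extend $h$ by zero on $A$. By (2.1), the Dirichlet form of the enlarged problem satisfies

$$3D'_u(h)\ge\sum_{x\in E}m(x)(1-h(x))^2+\sum_{s=1}^r\frac{D_{w_s}(h)}{\langle m,w_s\rangle}. \tag{4.13}$$

Follow the values of $h$ along the annealing run, beginning with $h(o)=1$ and recording $0$ when the target is generated. By (4.12), the squared increment at step $s$ has mean at most $2CD_{w_s}(h)/\langle m,w_s\rangle$. By (4.13), the sum of all squared increments thus has mean at most $6CD'_u(h)$. On a successful run, this sum is at least $1/(r+1)$ by the Cauchy–Schwarz inequality. Therefore

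$$\operatorname{cap}(u)\ge\frac1{12C(r+1)}.$$

Run Algorithm 1 on $H'$ with parameters $L'$ and $S=\lceil64(\sigma(H)+1)\rceil$. Steps 1 and 2 of the proof of Theorem 3.2 are unchanged. In Step 3, item 2 of Lemma 3.1 gives $\mathrm E\Omega\le36C(r+1)^2$ for each run. Markov's inequality bounds the probability of failure by

$$4K'\cdot\frac{7L'S\cdot36C(r+1)^2}{L't}.$$

This is at most $1/4$ for a polynomial value of $t$. ■

The last result shows why the benchmark has the form it has. An *acceptance table* gives the probability of accepting a mutant as a function of its cost and the cost of its parent.

**Proposition 4.3.** *For every $k\ge1$ there are $2^k$ problems, with a common symmetric kernel on at most $3\cdot2^k$ states and a common cost taking $3k+1$ values, that have the following properties.*

1. *For each problem, some acceptance table has mean hitting time at most $9k+3$ from every starting point.*
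2. *For each problem, some Metropolis chain reaches the target from $x_0$ within $16k$ mutations with probability at least $1/2$. Its energy is a function of the cost and has oscillation $O(k)$.*
3. *Every algorithm, on at least one of the problems, succeeds within $N$ mutations with probability at most $N2^{-k}$.*

*Proof.* Identify the leaves of two complete binary trees of depth $k$, and join their roots by an edge. Let $P$ cross each edge with probability $1/3$ and stay in place otherwise. Let $x_0$ be the first root. In the first tree, including the leaves, the cost of a binary word records its length and its last digit. In the rest of the second tree, the cost records the depth, with new values. The target is a single leaf $\omega$.

For item 1, accept only the following moves: append $\omega_{j+1}$ to a word of length $j$ in the first tree, move toward the root in the second tree, or pass from the second root to the first. Exactly one edge is accepted at each state, and at most $3k+1$ accepted moves lead to $\omega$.

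For item 2, give weight $1$ to $x_0$, weight $4^j$ to the words of the first tree with length $j$ and last digit $\omega_j$, and weight $1/(64k)$ to all other states. The chain restricted to the path toward $\omega$ has drift at least $1/4$. It arrives within $16k$ steps with probability at least $3/4$. The unrestricted chain leaves the path during that time with probability at most $1/4$.

For item 3, the observations do not depend on $\omega$ until it is generated, and $N$ mutations generate at most $N$ leaves. Average over $\omega$. ■

Weights that depend on this cost have total sensitivity at most $3k+1$. So Theorem 3.2 extends neither to irreversible acceptance rules nor to arbitrary runs from a fixed starting point.

## 5. Conclusion

For reversible mutation, with $L$ and $\log|H|$ polynomial, total sensitivity determines the worst-case cost of choosing the energy of a Metropolis search, up to polynomial factors. The temperature, the whole monotone rescaling of a cost with polynomially many digits, or a fixed number of penalty coefficients can each be tuned with no loss in the exponential rate. A monotone combination of two criteria cannot in general. The benchmark does not include irreversible procedures such as those of [4], and Proposition 4.3 shows that irreversibility is a real obstacle.

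Three questions remain. Our lower bound is linear in $\sigma$ and our upper bound is quadratic, and we do not know which exponent is right. Algorithm 1 saves evaluations but not computation, and we have an efficient substitute only for monotone rescalings. Finally, we do not know whether the factor $e^J$ in Theorem 4.1 is needed when costs can only be compared.

## Appendix

We prove Lemma 3.1. Dividing $\psi$ by $a$ does not change the chain, so we take $a=1$. The chains with weights $\psi$ and $\max\{\psi,w\}$ can be coupled to agree as long as $w\le\psi$ at all generated points. It is therefore enough to assume $\psi\ge w$ everywhere and to bound

$$\Omega'=\sum_{s<\tau}V(X_s),\qquad V=w/\psi,$$

where the $\psi$-chain is continued until it is killed.

*Item 1.* Write $\lambda=\lambda(w)$, which we may assume positive. Let $(\xi_s)$ be exponential variables of mean one, independent of each other and of the chain. Hold the chain at $X_s$ for time $V(X_s)\xi_s$. The resulting process has generator $V^{-1}(Q_\psi-I)$ and lifetime $\zeta=\sum_{s<\tau}V(X_s)\xi_s$.

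This generator is symmetric in $\ell^2(mw)$, and its Dirichlet form is $D_\psi\ge D_w$. Its semigroup thus has norm at most $e^{-\lambda u}$ at time $u$. Applying the semigroup to the constant function $1$ and evaluating at $x_0$ gives

$$\mathrm P(\zeta>u)\le\Bigl(\frac{\langle m,w\rangle}{m(x_0)w(x_0)}\Bigr)^{1/2}e^{-\lambda u}\le e^{L-\lambda u}.$$

The conditional mean of $\zeta$ given the path is $\Omega'$. By Jensen's inequality,

$$\mathrm E\,e^{\lambda\Omega'/2}\le\mathrm E\,e^{\lambda\zeta/2}\le1+e^L\le e^{2L}.$$

*Item 2.* Since the capacity is positive, the chain started at $x_0$ is killed almost surely. Let $m(y)\psi(y)\Gamma(y)$ be its mean number of visits to $y$ before it is killed. By reversibility, $m(x_0)\psi(x_0)\Gamma(y)$ is the mean number of visits to $x_0$ starting from $y$. Hence

$$\Gamma\le\Gamma(x_0),\qquad(I-Q_\psi)\Gamma=\frac{\mathbf 1_{\{x_0\}}}{m(x_0)\psi(x_0)}.$$

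It follows that

$$\Gamma(x_0)=D_\psi(\Gamma)\ge D_w(\Gamma)\ge\operatorname{cap}(w)\,\Gamma(x_0)^2.$$

Therefore $\mathrm E\,\Omega'=\sum_ym(y)w(y)\Gamma(y)\le\langle m,w\rangle/\operatorname{cap}(w)$. ■
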